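# Solving Discretized Optimal Control Problems in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total work needed to solve the Euler discretization, with $N$ steps on a fixed time interval, of an optimal control problem whose controls lie in a fixed polyhedron. For time-invariant linear-quadratic problems of fixed dimensions with bounded, coercive data, we show that the exact solution can be found for every initial state with $O(\log N)$ arithmetic operations and comparisons on real numbers. This order is optimal. For nonlinear problems with analytic data, near a solution satisfying coercivity and isolatedness conditions, accuracy $\varepsilon$ is reached with $O(\log^5(N/\varepsilon))$ operations and function evaluations. Neither result assumes strict complementarity or any structure of the junction points. As an application, a safeguarded active-set Newton method solves the linear-quadratic problem exactly in $O(\log\log N)$ iterations. An example shows that no sublinear bound holds when the step is fixed and the horizon grows.

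**Key Words.** optimal control, discrete approximation, mesh independence, complexity, active-set method, model predictive control.

**MSC 2020:** 49M25, 49M15, 49N10, 90C60.

## 1 Introduction

We consider the optimal control problem

$$\text{Minimize}\quad \tfrac12x(T)^TPx(T)+\int_0^T\varphi(x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x(t)=g(x(t),u(t)),\quad u(t)\in U,\quad x(0)=p. \tag{2}$$

Here $U\subset\mathbb R^m$ is a nonempty closed convex polyhedron, $P$ is symmetric, and the initial state $p\in\mathbb R^n$ is a parameter. Other parameters can be appended as constant states. With $h=T/N$, the Euler scheme gives the problem

$$\text{Minimize}\quad J(u)=\tfrac12x_N^TPx_N+h\sum_{i=0}^{N-1}\varphi(x_i,u_i),\qquad x_{i+1}=x_i+hg(x_i,u_i),\quad u_i\in U,\quad x_0=p. \tag{3}$$

Let $H=\varphi+q^Tg$ and let $N_U$ be the normal cone mapping. The optimality system of (3) is

$$\begin{cases}x_{i+1}=x_i+hg(x_i,u_i), & x_0=p,\\ q_{i-1}=q_i+h\nabla_xH(x_i,u_i,q_i), & q_{N-1}=Px_N,\\ 0\in\nabla_uH(x_i,u_i,q_i)+N_U(u_i),\end{cases} \tag{4}$$

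for $i=0,\dots,N-1$. The case $i=0$ of the second line defines $q_{-1}$.

Dontchev, Kolmanovsky, Krastanov, Nicotra and Veliov [6] proved, under coercivity and isolatedness conditions, that the solution of (4) is Lipschitz stable uniformly in $N$. They deduced, building on [5], that the number of Newton/SQP iterations needed for a given accuracy is bounded independently of $N$. Their motivation was the computational effort of model predictive control (MPC), where (3) is solved repeatedly for changing $p$. Each of those iterations, however, is a quadratic program of size proportional to $N$. We show that the *total* work can be made almost independent of the mesh.

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. A method with fewer than $N$ operations must return its answer in compressed form. Each $u_i$ lies in the relative interior of exactly one face of $U$, possibly $U$ itself. We call a maximal interval of indices on which this face is constant an *arc*.

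Our main result concerns the linear-quadratic case

$$g(x,u)=Ax+Bu,\qquad \varphi(x,u)=\tfrac12x^TQx+x^TSu+\tfrac12u^TRu, \tag{5}$$

with $Q$ and $R$ symmetric, under the following assumption.

– DISCRETE COERCIVITY: *whenever $w_i\in U-U$, $\xi_0=0$ and $\xi_{i+1}=\xi_i+h(A\xi_i+Bw_i)$,*

$$\xi_N^TP\xi_N+h\sum_{i=0}^{N-1}\big(\xi_i^TQ\xi_i+2\xi_i^TSw_i+w_i^TRw_i\big)\ge\alpha h\sum_{i=0}^{N-1}|w_i|^2. \tag{6}$$

This holds for every $N$ in the usual case $P,Q\succeq0$, $S=0$, $R\succeq\alpha I$.

**Theorem 1.1.** *Fix $n$, $m$, the polyhedron $U$, and positive numbers $T,\alpha,\Lambda$. There are a constant $C$ and an algorithm with the following property. Given $N\ge2$, any $p\in\mathbb R^n$, and matrices $A,B,P,Q,R,S$ of norm at most $\Lambda$ satisfying (6), the algorithm solves (3), (5) exactly in at most $C\log N$ operations.*

*It returns the arcs of the solution, of which there are at most $C$, together with their faces and the state and costate at the start of each. Any requested $(x_i,u_i,q_i)$ then costs at most $C\log N$ further operations.*

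The matrices are part of the input and may depend on $h$, so exact zero-order-hold discretizations are covered too. No table depending on $N$ is prepared beforehand. Section 6 shows that $\log_2N$ comparisons may be necessary even to compute $u_0$.

For nonlinear problems we adopt the setting of [6]. Let $P=0$, and let $(\bar x,\bar u)$ be a local solution of (1)–(2) for $p=\bar p$, with costate $\bar q$.

– ANALYTICITY: *$\varphi$ and $g$ are real analytic.*

– COERCIVITY: *for some $\alpha>0$, with derivatives evaluated along $(\bar x,\bar u,\bar q)$,*

$$\int_0^T\big(\xi^T\nabla_{xx}H\,\xi+2\xi^T\nabla_{xu}H\,w+w^T\nabla_{uu}H\,w\big)dt\ge\alpha\int_0^T|w|^2dt$$

*whenever $w\in L^2$, $w(t)\in U-U$, $\dot\xi=\nabla_xg\,\xi+\nabla_ug\,w$ and $\xi(0)=0$.*

As in [6], we take a representative of $\bar u$ for which the variational inequality for the control, and the bound $w^T\nabla_{uu}H\,w\ge\alpha|w|^2$ on $U-U$, hold at every $t$.

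– ISOLATEDNESS: *in some neighborhood of the graph of $\bar u$, the only pairs $(t,u)$ with $0\in\nabla_uH(\bar x(t),u,\bar q(t))+N_U(u)$ are those on the graph.*

By [6, Theorem 1.2], for large $N$ and $p$ near $\bar p$, system (4) then has exactly one solution near the reference one.

**Theorem 1.2.** *Let $U$ be a polyhedron and $P=0$, and assume analyticity, coercivity and isolatedness. Count an evaluation of $g$, $\nabla g$ or $\nabla\varphi$ as one operation. There are $\bar N$, $C$, a neighborhood of $\bar p$ and an algorithm, all depending on the problem and its reference solution, with the following property.*

*For $N\ge\bar N$, $p$ in that neighborhood and $0<\varepsilon<1$, the algorithm approximates this solution of (4) within $\varepsilon$ in the maximum norm, using at most $C\log^5(N/\varepsilon)$ operations. The approximation is piecewise polynomial in $i$, with at most $C$ pieces of degree at most $C\log(N/\varepsilon)$.*

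Structure-exploiting solvers for (3) do work proportional to $N$ in each iteration [11, 15]. Logarithmic time is known without constraints, through doubling [1], and for a single Newton step when the number of processors grows with $N$ [14]. Explicit MPC [2] moves the work into a precomputed partition whose size grows with the grid; see [13] for a recent comparison with continuous time. We know of no earlier sequential method for the constrained problem whose total work is sublinear in $N$. For semismooth Newton methods [9], the mesh-independence theorem of [10] assumes strict complementarity, and the orders of convergence in [18] require a bound on the measure of the nearly degenerate set.

Bounds on the number of switchings in continuous time are due to Brunovský [3], Sussmann [17] and Shen [16]. We need a discrete counterpart and prove it as a preliminary in Section 2. It shows that the solution has a short description, but it does not locate that description among polynomially many candidates. Approximating the solution does not suffice either, since nonzero multipliers and slacks can be arbitrarily small as $p$ varies.

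The key fact, proved in Section 3, is that near-degeneracy is concentrated at *boundedly many orders of magnitude*. Between two of them Newton's method converges superlinearly, and a coarse-to-fine implementation crosses the whole gap in $O(\log N)$ operations. Skipping ranges of scales in which nothing happens is an idea used in linear programming by Vavasis and Ye [19]. Section 4 applies the same fact to an ordinary active-set method, Section 5 proves Theorem 1.2, and Section 6 gives lower bounds.

These are results on the dependence on $N$. The constants are not estimated and may be very large, and rounding errors are not analyzed.

Below, $C$ and $c$ are positive constants independent of $N$, $p$ and $\varepsilon$, which may change from line to line. For sequences we write $\|u\|_2^2=h\sum_i|u_i|^2$ and $\|u\|_\infty=\max_i|u_i|$. The maximum norm of a vector is $|\cdot|_\infty$, and $\Pi_U$ is the projection onto $U$.

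## 2 Sign changes along discrete orbits

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$ [7]. This class contains the semialgebraic sets and the restrictions of analytic functions to compact balls, and it is closed under first-order constructions.

A *wall* in $\mathbb R^k$ is a function which, in some orthogonal coordinates $(\hat x,s)\in\mathbb R^{k-1}\times\mathbb R$, has the form $s-\chi(\hat x)$ with $\chi$ Lipschitz.

We use the decomposition theorem with parameters of Kurdyka and Parusiński [12, Section 1]. It states that a definable family of subsets of $\mathbb R^k$ is a finite union of definable families of L-regular cells. In suitable orthogonal coordinates, such a cell is built by successively taking graphs of, and bands between, functions that are infinite or Lipschitz with a uniform constant. Extend these functions by the formula $\inf_{x'}(\chi(x')+C|x-x'|)$. This gives:

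(W) *For each definable family of sets there are finitely many definable families of walls, with uniform Lipschitz constants, whose signs determine membership in the sets.*

Signs always take values in $\{-,0,+\}$.

**Lemma 2.1.** *Let $\Phi_\theta:\mathbb R^d\to\mathbb R^d$ and $\mathcal S_\theta\subset\mathbb R^d$ be definable families. There is a constant $K$, independent of $\theta$, such that if $\Phi_\theta-\mathrm{id}$ has Lipschitz constant $\ell$, then every orbit $z_0,\dots,z_N$ of $\Phi_\theta$ enters or leaves $\mathcal S_\theta$ at most $K(1+N\ell)$ times.*

*Proof.* We suppress $\theta$. Call a sequence of vectors *$\epsilon$-steady* if all its terms vanish, or if none vanishes and their directions are pairwise within $\epsilon$. We prove the following claim by induction on $k=0,\dots,d-1$.

*Claim.* Let $z=(x,w)\in\mathbb R^k\times\mathbb R^{d-k}$ be orthogonal coordinates, let $\xi$ be a definable family of $M$-Lipschitz maps, and put $Y(z)=w-\xi(x)$. For each $\epsilon\in(0,1)$ there is $\eta>0$ such that, if $N\ell\le\eta$, the indices split into boundedly many intervals on which $Y_i=Y(z_i)$ is $\epsilon$-steady.

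Put $a(x)=Y(\Phi(x,\xi(x)))$. Since $z-(x,\xi(x))=(0,Y(z))$ and $Y$ is $(1+M)$-Lipschitz, there are matrices $E_i$ with

$$Y_{i+1}=(I+E_i)Y_i+a(x_i),\qquad \|E_i\|\le(1+M)\ell .$$

Suppose first that all $a(x_i)$ lie in a narrow cone around a unit vector $a_0$. By compactness, there are finitely many linear forms $\lambda$, none vanishing at $a_0$, such that any two unit vectors at distance at least $\epsilon/2$ receive strictly opposite signs from one of them. Put

$$Z_i=(I+E_{i-1})\cdots(I+E_0),\qquad W_i=Z_i^{-1}Y_i.$$

Then $Z_i=I+O(\eta)$ and $W_{i+1}-W_i=Z_{i+1}^{-1}a(x_i)$.

If the cone and $\eta$ are small enough, each $\lambda(W_i)$ is monotone in $i$, and the directions of $W_i$ and $Y_i$ differ by at most $\epsilon/4$. Each $\lambda(W_i)$ therefore changes sign at most twice. On an interval where all these signs are constant, $Y_i$ is $\epsilon$-steady. Finitely many such cones cover $\mathbb R^{d-k}$, and we fix them. This settles $k=0$, where $a$ is constant.

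Let $k\ge1$. Apply (W) in $\mathbb R^k$ to the preimages of these cones under $a$. To each resulting wall $y(x)=s-\chi(\hat x)$ associate

$$\hat Y(z)=\big(y(x),\;w-\xi(\hat x,\chi(\hat x))\big).$$

This function has the form in the Claim with $k-1$ in place of $k$. Given $\epsilon'>0$, we can thus split the indices into boundedly many intervals on which every $\hat Y_i$ is $\epsilon'$-steady. Consider one such interval.

If every wall has a constant nonzero sign there, the vectors $a(x_i)$ lie in one cone, and the preceding argument applies.

Otherwise, the values $y(x_i)$ of some wall are neither all positive nor all negative. Steadiness then gives $|y(x_i)|\le\epsilon'|\hat Y_i|$ throughout the interval, so

$$|(0,Y_i)-\hat Y_i|\le(1+M)\epsilon'|\hat Y_i|.$$

For small $\epsilon'$ this makes $Y_i$ $\epsilon$-steady. The Claim follows.

A steady scalar sequence has constant sign. To finish, cut the orbit into $O(1+N\ell)$ pieces to which the Claim applies, and use $k=d-1$ for the walls of $\mathcal S$. ∎

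The next lemma treats the sequences that arise along a single arc.

**Lemma 2.2.** *Let $M=I+hW$ be a $D\times D$ matrix, and let $f_i=a^TM^iz$ for $i\in\mathcal I=\{0,\dots,N'\}$, where $N'\le N$. The following statements hold with constants depending only on $D$, $T$ and a bound for $\|W\|$.*

*(i) Let $b\le N$ be a power of two, and let the matrices $M^{2^j}$, $2^j\le N$, be given. The multiples of $b$ in $\mathcal I$ split into $O(1)$ runs on which $f_i$ has constant sign. These runs can be found in $O(1+\log(N/b))$ operations.*

*(ii) $\mathcal I$ splits into $O(1)$ intervals, each with a number $s\ge0$ such that $|f_i|\le2s$ on it. If $e<s$ and the interval contains $\nu\ge2D$ indices with $|f_i|\le e$, then $\nu h\le C(e/s)^{1/D}$.*

*Proof.* Write $M^b=I+bhW_b$, where $\|W_b\|\le C$, and put $f_i^{(k)}=a^TW_b^kM^iz$. Then

$$f^{(k)}_{i+b}-f^{(k)}_i=bh\,f_i^{(k+1)}.$$

By the Cayley–Hamilton theorem, the vector $(f_i^{(0)},\dots,f_i^{(D-1)})$ changes in one stride by at most $Cbh$ times its maximum norm. Hence the multiples of $b$ split into $O(1)$ consecutive groups in which this vector stays within $s/2$ of its initial value, where $s$ is its initial maximum norm. In each group either $f\equiv0$, or the initially largest component $f^{(k)}$ keeps its sign and has modulus at least $s/2$.

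On a run where $f^{(k)}$ has constant sign, $f^{(k-1)}$ is monotone. Two binary searches split that run into at most three runs of constant sign of $f^{(k-1)}$. Repeat this down to $f^{(0)}$. Each search advances by decreasing powers of two, down to $b$, and needs one matrix-vector product per power. This proves (i).

For (ii) take $b=1$. If $k=0$, then $e\ge s/2$ and the assertion is immediate. Let $k\ge1$. Among the $\nu$ indices choose $k+1$ that are at least $\nu/(2D)$ apart. The divided difference of $f$ at these indices has modulus at most $Ce\nu^{-k}$.

By repeated insertion of nodes, this divided difference is also a convex combination of divided differences of order $k$ at consecutive integers. Those equal $h^kf_i^{(k)}/k!$. Therefore $(\nu h)^k\le Ce/s$, which proves (ii). ∎

## 3 Proof of Theorem 1.1

A *schedule* is a sequence $\sigma=(\sigma_0,\dots,\sigma_{N-1})$ of nonempty faces of $U$. By homogeneity, (6) holds for $w_i$ in the span of $U-U$. Thus $J$ is strongly convex on $(\operatorname{aff}U)^N$ and has a unique minimizer $u^\sigma$ on $\prod_i\operatorname{aff}\sigma_i$.

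For bounded $N$ we can solve (3) by trying all schedules, so assume that $N$ is large. Taking only $w_{N-1}$ nonzero in (6) shows that $w^TRw\ge\frac\alpha2|w|^2$ on $U-U$.

A star marks the solution of (3). We put $y_i=S^Tx_i+B^Tq_i$.

**Step 1: the forward map.** Let $\kappa(y)$ minimize $\frac12u^TRu+y^Tu$ over $U$, and let $\kappa_F(y)$ minimize it over the affine hull of a face $F$. The last line of (4) reads $u_i=\kappa(y_i)$. Each $\kappa_F$ is affine, and $\kappa(y)=\kappa_F(y)$ when $\kappa(y)\in\operatorname{ri}F$. The *defects*

$$d_F(y)=|\kappa_F(y)-\kappa(y)|_\infty$$

have the common Lipschitz constant $L=4/\alpha$.

Put $\zeta_i=(x_i,q_{i-1})$. After substituting $u_i=\kappa(y_i)$, the map $(x_i,q_i)\mapsto\zeta_i$ differs from the identity by a map with Lipschitz constant $Ch$, so it is invertible. The recursions in (4) become

$$\zeta_{i+1}=\Phi(\zeta_i),\qquad \operatorname{Lip}(\Phi-\mathrm{id})\le Ch.$$

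The map $\Phi$ is semialgebraic jointly in $\zeta$, $h$ and the matrices. By Lemma 2.1, every orbit of length $N$ has at most $K$ arcs, where $K$ depends only on the quantities fixed in the theorem.

Using $\kappa_F$ instead of $\kappa$ gives an invertible affine map $\Phi_F$. In homogeneous coordinates it is a matrix $I+hW_F$ of size $D=2n+1$, with $\|W_F\|\le C$. We first compute all $\Phi_F^{2^j}$, $2^j\le N$, in $O(\log N)$ operations.

The condition $\kappa(y)\in\operatorname{ri}F$ means that $\kappa_F(y)\in\operatorname{ri}F$ and that $-R\kappa_F(y)-y$ lies in the normal cone to $U$ along $\operatorname{ri}F$. It is therefore decided by the signs of $O(1)$ affine functions of $y$, whose coefficients cost $O(1)$ operations. The same is true of a condition $d_F(y)\le e$. Along an orbit of one of the affine maps, Lemma 2.2 applies to all these functions.

In particular, the arcs of the orbit starting at $\zeta_0=(p,v)$ can be computed in $O(\log N)$ operations. At the start of an arc, find the face $F$ for which the vector $y$ calculated with $\kappa_F$ satisfies $\kappa(y)\in\operatorname{ri}F$. Then use Lemma 2.2(i) to find the first index at which this test fails.

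**Step 2: two error bounds.** For the orbit starting at $(p,v)$ put

$$r=q_{N-1}-Px_N,\qquad \rho(v)=|r|_\infty,\qquad v^*=q^*_{-1}.$$

The control of this orbit minimizes $J+r^Tx_N$ over $U^N$. Hence

$$\alpha\|u-u^*\|_2^2\le|r|\,|x_N-x_N^*|\le C|r|\,\|u-u^*\|_2.$$

Together with the state and adjoint equations and the Lipschitz bound for $\Phi$, this gives a constant $C_1$ such that

$$\max\{|v-v^*|,\|y-y^*\|_\infty\}\le C_1\rho(v),\qquad \rho(v)\le C_1|v-v^*|. \tag{7}$$

For any control $u$, let $y(u)$ be obtained from the first two lines of (4). The gradient of $J$ for the scalar product of $\|\cdot\|_2$ is $(Ru_i+y_i(u))_i$, and $\|y(u)-y(u')\|_\infty\le C\|u-u'\|_2$.

Given a schedule $\sigma$, put $\tilde u_i=\kappa_{\sigma_i}(y_i^*)$. Both $R\tilde u_i+y_i^*$ and $\nabla J(u^\sigma)_i$ are orthogonal to $\sigma_i-\sigma_i$. Therefore

$$\alpha\|\tilde u-u^\sigma\|_2^2\le\langle y(\tilde u)-y^*,\tilde u-u^\sigma\rangle\le C\|\tilde u-u^*\|_2\|\tilde u-u^\sigma\|_2 .$$

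Writing $v^\sigma=q^\sigma_{-1}$, we obtain

$$\|u^\sigma-u^*\|_2+\|y^\sigma-y^*\|_\infty+|v^\sigma-v^*|\le C\Big(h\sum_id_{\sigma_i}(y_i^*)^2\Big)^{1/2}. \tag{8}$$

Once the product $\Phi_{\sigma_{N-1}}\cdots\Phi_{\sigma_0}$ is known, $v^\sigma$ costs $O(1)$ operations. It is the unique solution of the $n$ linear equations $q_{N-1}=Px_N$.

Define

$$\omega(e)=\Big(h\sum_F\ \sum_{i:\ d_F(y_i^*)\le e}d_F(y_i^*)^2\Big)^{1/2}.$$

The *Newton schedule* of a sequence $y$ is given by $\kappa(y_i)\in\operatorname{ri}\sigma_i$. It satisfies $d_{\sigma_i}(y_i)=0$, so $d_{\sigma_i}(y_i^*)\le L|y_i-y_i^*|$. For this schedule (8) gives

$$\|u^\sigma-u^*\|_2+|v^\sigma-v^*|\le C\,\omega\big(L\|y-y^*\|_\infty\big). \tag{9}$$

**Step 3: critical scales.** Put $\gamma=1/(2D)$.

**Lemma 3.1.** *There are numbers $0=s_0<s_1<\dots<s_M<s_{M+1}=\infty$, with $M\le C$, such that for every $l\le M$ and $0\le e<s_{l+1}$,*

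$$\omega(e)\le Cs_l+Ce\,(e/s_{l+1})^\gamma. \tag{10}$$

*The last term can be omitted if $e<cN^{-D}s_{l+1}$.*

The numbers $s_l$ depend on the solution, and the algorithm does not know them.

*Proof.* Apply Lemma 2.2(ii) on each optimal arc, for each face $F$, to each component $f_i$ of $\kappa_F(y_i^*)-\kappa(y_i^*)$. This produces $O(1)$ scalar sequences on intervals. For each of them list its number $s$ and its $2D$ smallest values $|f_i|$, or all values if there are fewer. Let $s_1,\dots,s_M$ be the distinct positive numbers listed.

It suffices to bound, for each sequence, the 2-norm of its terms with $|f_i|\le e$. Let $\nu$ be the number of these terms. There are three cases.

- If $s\le s_l$, all terms have modulus at most $2s_l$.
- If $\nu<2D$, the moduli of the terms in question were listed. They are smaller than $s_{l+1}$, hence at most $s_l$.
- Otherwise $s\ge s_{l+1}>e$ and $2Dh\le\nu h\le C(e/s_{l+1})^{1/D}$. The 2-norm is at most $e\sqrt{\nu h}\le Ce(e/s_{l+1})^\gamma$.

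The third case can occur only if $e\ge cN^{-D}s_{l+1}$. ∎

**Step 4: a cascade of cheap Newton steps.** By (9) and (10), crossing a gap between critical scales takes $O(\log\log N)$ Newton steps. At $O(\log N)$ operations each, this is slightly too expensive. We therefore locate the junctions only as precisely as each step requires.

Fix an integer $k_0\ge4/\gamma$, to be specified below. Given $v$ with $\rho(v)>0$, put

$$k_{j+1}=k_j+\lfloor\gamma k_j/2\rfloor,\qquad E=2^{k_0}C_1\rho(v),\qquad \epsilon_j=2^{-k_j}E .$$

Iterate $0$ is the orbit starting at $(p,v)$, with $v^0=v$. Partition the indices into $O(1)$ intervals, called *blocks*, on each of which both the face of this orbit and the set

$$\mathcal A_i=\{F: d_F(y_i^0)\le L\epsilon_0\}$$

are constant. Compute the orbit at the start of each block, and raise every $\Phi_F$ to the length of every block. This costs $O(\log N)$ operations.

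For $j=0,1,\dots$ do the following.

1. If $2^{-k_j}\le N^{-D}$, return $v^j$.
2. Let $b_j$ be the largest power of two not exceeding $\max\{1,4^{-k_{j+1}}N\}$. The *nodes* of a block are its first index and every $b_j$-th index after it. A face $F$ is *allowed* at a node $i$ if $F\in\mathcal A_i$ and $d_F(y_i^j)\le L\epsilon_j$.
3. In each block assign allowed faces to the nodes, with at most $K$ changes. If this is impossible, return $v^j$. Give every other index the face of the preceding node.
4. Let iterate $j+1$ be the solution for this schedule. If $|v^{j+1}-v^j|>2\epsilon_j$, return $v^j$.

**Lemma 3.2.** *The cascade always takes $O(\log N)$ operations. For a suitable constant $k_0$, if $2LE\le s_{l+1}$, its output $v'$ satisfies $|v'-v^*|\le Cs_l+N^{-D}E$.*

*Proof.* Iterate $j$ consists of $O(1)$ runs of constant face. Each run begins at a current node, because $b_j$ divides $b_{j-1}$. By Lemma 2.2(i), the nodes can be split into $O(1)$ runs with constant sets of allowed faces in $O(1+\log(N/b_j))=O(k_{j+1})$ operations. Changes of face are needed only between these runs, so item 3 is a problem of bounded size.

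In each block, all runs of the new schedule except the last have lengths divisible by $b_j$. The transition matrix of the last run is a stored block power times the inverse of a power with exponent divisible by $b_j$. Hence item 4, including the values of the new iterate at the starts of its runs, also costs $O(k_{j+1})$. The $k_j$ grow geometrically and stop at $O(\log N)$, so their sum is $O(\log N)$.

Let $\Delta_j=\max\{|v^j-v^*|,\|y^j-y^*\|_\infty\}$. By (7), $\Delta_0\le\epsilon_0$. Suppose that $\Delta_j\le\epsilon_j$. Then the optimal face is allowed at every node, so item 3 succeeds. The resulting schedule satisfies

$$d_{\sigma_i}(y_i^*)\le2L\epsilon_0\ \text{ at all indices},\qquad d_{\sigma_i}(y_i^*)\le2L\epsilon_j\ \text{ at the nodes}.$$

By Step 1, each set $\{i:d_F(y_i^*)\le2L\epsilon_j\}$ is a union of $O(1)$ intervals. The second inequality can therefore fail at no more than $C(b_j-1)\le C4^{-k_{j+1}}N$ indices. Now (8) and (10) give

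$$\begin{aligned}\Delta_{j+1}&\le C\omega(2L\epsilon_j)+C2^{-k_{j+1}}\epsilon_0\\&\le Cs_l+C2^{-\gamma k_j}\epsilon_j+C2^{-k_0}\epsilon_{j+1}\\&\le Cs_l+C\big(2^{-\gamma k_0/2}+2^{-k_0}\big)\epsilon_{j+1}.\end{aligned}$$

These constants do not depend on $k_0$. We choose $k_0$ so large that

$$\Delta_j\le\epsilon_j\quad\Longrightarrow\quad\Delta_{j+1}\le C_2s_l+\tfrac12\epsilon_{j+1}. \tag{11}$$

Let $v^{j'}$ be the output. Suppose first that $\Delta_j\le\epsilon_j$ for all $j\le j'$. A return in item 1 gives $\Delta_{j'}\le N^{-D}E$, and a return in item 3 is impossible. A return in item 4 implies $\Delta_{j'+1}>\epsilon_{j'}$, so (11) gives $\Delta_{j'}\le\epsilon_{j'}\le2C_2s_l$.

Otherwise, let $j\le j'$ be the first index with $\Delta_j>\epsilon_j$. By (11), $\epsilon_j<\Delta_j\le2C_2s_l$. All later accepted steps passed the test in item 4, so

$$|v^{j'}-v^j|\le2\sum_{k\ge j}\epsilon_k\le4\epsilon_j.$$

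Thus $|v^{j'}-v^*|\le10C_2s_l$. ∎

**Step 5: the algorithm.** Fix a finite $1/(2C_1)$-net $\mathcal W$ of the ball of radius $C_1$ in $\mathbb R^n$, and start from $v=0$. While $\rho(v)>0$, replace $v$ by the candidate with the smallest residual among the following:

(a) the points $v+\rho(v)w$, $w\in\mathcal W$;

(b) the point $v^\sigma$, where $\sigma$ is the schedule of the orbit from $(p,v)$;

(c) the output of the cascade.

One such cycle costs $O(\log N)$ operations. Put $e=2LC_1\rho(v)$, and let $e^+$ be its value after the cycle. By (7), (9) and Lemma 3.2, the three kinds of candidates give, respectively,

$$e^+\le e/2,\qquad e^+\le C\omega(e),\qquad e^+\le C(s_l+N^{-D}e)\ \text{ if }\ 2^{k_0}e\le s_{l+1}. \tag{12}$$

Suppose that $e<s_{l+1}$. We claim that $e\le Cs_l$ after $O(1)$ cycles. For $l=M$ this follows from the second inequality in (12) and Lemma 3.1.

For $l<M$, the third inequality applies after $k_0$ cycles. A bounded number of further halvings then gives

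$$e\le\tfrac12\max\{s_l,\ cN^{-D}s_{l+1}\}.$$

Either $e\le s_l$ already, or the last sentence of Lemma 3.1 gives $e^+\le Cs_l$. This proves the claim.

If $l\ge1$, another $O(1)$ halvings give $e<s_l$. If $l=0$, we have reached $e=0$, that is, $v=v^*$. Since $M\le C$, the algorithm stops after $O(1)$ cycles. The orbit from $(p,v^*)$ provides the required output, and any single entry is obtained from one matrix power. Theorem 1.1 is proved. ∎

## 4 An application to the active-set Newton method

Lemma 3.1 also applies to a conventional method, which uses neither shooting nor a net. For problem (3), (5), define the projected gradient map and its residual by

$$\Psi(u)_i=\Pi_U\big(u_i-\mu(Ru_i+y_i(u))\big),\qquad \operatorname{res}(u)=\|u-\Psi(u)\|_2 .$$

Here $1/\mu$ is a fixed upper bound, independent of $N$, for the norm of the Hessian of $J$.

Given $u$, compute $\Psi(u)$ and $u^\sigma$, where $\sigma$ is the Newton schedule of $y(u)$. Take as the next iterate the one with the smaller residual. For box constraints and diagonal $R$, the candidate $u^\sigma$ is the primal-dual active-set step of [9]. An iteration costs $O(N)$ operations by the Riccati recursion.

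**Theorem 4.1.** *Under the assumptions of Theorem 1.1 there are $N_0$ and $C$ such that, for all $N\ge N_0$, all $p$ and every starting control in $U^N$, this method reaches the exact solution in at most $C\log\log N$ iterations.*

*Proof.* The projection onto $U$ factors through the projection onto $\operatorname{aff}U$. Hence $\Psi$ is a contraction on $(\operatorname{aff}U)^N$ with factor $\theta=1-\mu\alpha$. It follows that

$$(1-\theta)\|u-u^*\|_2\le\operatorname{res}(u)\le2\|u-u^*\|_2,\qquad \operatorname{res}(\Psi(u))\le\theta\operatorname{res}(u).$$

Let $e$ be a fixed multiple of $\operatorname{res}(u)$ that dominates $L\|y(u)-y^*\|_\infty$. By (9),

$$e^+\le\min\{\theta e,\ C\omega(e)\}.$$

Suppose that $e<s_{l+1}<\infty$. After $O(1)$ iterations, $e/s_{l+1}$ is below any prescribed constant. From then on, (10) shows that each iteration gives

$$e^+\le Cs_l\qquad\text{or}\qquad e^+/s_{l+1}\le(e/s_{l+1})^{1+\gamma/2}.$$

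After $O(\log\log N)$ iterations of the second kind we have $e<cN^{-D}s_{l+1}$, and the next iteration is of the first kind. If $s_{l+1}=\infty$, the very first iteration gives $e^+\le Cs_l$.

At this point $e=0$ if $l=0$. Otherwise $O(1)$ further iterations give $e<s_l$. There are at most $C$ values of $l$. ∎

## 5 Proof of Theorem 1.2

We first state what we use from [6]. Replace the terminal condition in (4) by $q_{N-1}=r$. After shifting the state by $p$ and the costate by $r$, this is the optimality system with zero initial state, integrand $\varphi+r^Tg$ and parameter $(p,r)$.

By [6, Theorem 1.2 and (18)], for large $N$ and $(p,r)$ near $(\bar p,0)$ this system has exactly one solution in a fixed maximum-norm neighborhood of the reference solution. That solution is Lipschitz in $(p,r)$ uniformly in $N$, and at $(\bar p,0)$ it is within $O(h)$ of the reference solution. Moreover, $\bar u$ is Lipschitz continuous [6, Section 1].

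**Step 1: local analytic modes.** Fix a time, and write $(\bar x,\bar u,\bar q)$ for the reference values there. For $\zeta=(x,q)$ near $(\bar x,\bar q)$ consider the map

$$(u,q')\mapsto\Big(\Pi_U\big(u-\mu\nabla_uH(x,u,q')\big),\ q-h\nabla_xH(x,u,q')\Big) \tag{13}$$

on $\operatorname{aff}U\times\mathbb R^n$. For a small fixed $\mu>0$, pointwise coercivity makes its first component a contraction in $u$. Its second component has Lipschitz constant $O(h)$. For small $h$, therefore, (13) is a contraction of a ball around $(\bar u,\bar q)$ in a norm $|u|+C|q'|$.

Its fixed point is Lipschitz in $\zeta$ and defines the local forward map of (4),

$$\Phi(\zeta)=\zeta+h\,(g,-\nabla_xH)(x,u,q').$$

Call a face $F$ *relevant* if $\bar u\in F$ and $\nabla_uH(\bar x,\bar u,\bar q)$ is orthogonal to $F-F$. For such a face, replace $\Pi_U$ in (13) by $\Pi_{\operatorname{aff}F}$. The new map is again a contraction. By the implicit function theorem, its fixed point $(u_F,q_F)$ is analytic in $(\zeta,h)$. It gives a forward map $\Phi_F=\mathrm{id}+hf_F$ with $f_F$ analytic. Put

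$$w_F=u_F-\mu\nabla_uH(x,u_F,q_F),\qquad \operatorname{res}_F(\zeta)=|u_F-\Pi_U(w_F)|_\infty .$$

The functions $\operatorname{res}_F$ are uniformly Lipschitz. Since (13) is a contraction,

$$|u_F-u|\le C\operatorname{res}_F,\qquad|\Phi_F-\Phi|\le Ch\operatorname{res}_F. \tag{14}$$

After shrinking the neighborhood of $(\bar x,\bar q,0)$, at every $(\zeta,h)$ some relevant face has $\operatorname{res}_F=0$. Indeed, take the face containing $u$ in its relative interior. There are finitely many faces, and any face occurring arbitrarily close to the base point is relevant by continuity.

The reference solution is continuous, so finitely many of these local descriptions cover it. Divide $[0,T]$ into windows of a small fixed length $\tau$, each served by one description. All functions above are definable on compact balls in $\zeta$. We extend $\Phi-\mathrm{id}$ to $\mathbb R^{2n}$ by composing it with the projection onto the ball, so that Lemma 2.1 applies.

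For large $N$ and $p$ near $\bar p$, the discrete solution is an orbit of these forward maps, starting at some $(p,v^*)$. The maps have Lipschitz constants $1+Ch$. Hence there is a fixed $\varrho_0>0$ such that orbits from $(p,v)$ with $|v-v^*|\le2\varrho_0$ stay in the neighborhoods above, even under errors of size $Ch\delta$ per step with $\delta$ small.

Put $G(v)=q_{N-1}$ for the exact orbit. Its Lipschitz dependence on $v$ and the quoted stability result give

$$C_3^{-1}|v-v^*|\le|G(v)|\le C_3|v-v^*|\qquad\text{for }|v-v^*|\le2\varrho_0. \tag{15}$$

**Step 2: extrapolation along a mode.** We use finite differences along the orbit of an analytic map close to the identity, as in the work of Gelfreich and Vieiro [8].

Let $\psi=(\zeta,u_F,w_F)$. There are uniform constants $r_0$ and $M_0$ such that $f_F$ and $\psi$ are holomorphic and bounded by $M_0$ on the closed complex ball of radius $r_0$ around each point $\zeta$ under consideration. Put $\mathcal D\psi=\psi\circ\Phi_F-\psi$.

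Apply Cauchy's estimate $j$ times, reducing the radius by $r_0/j$ each time. This gives

$$|\mathcal D^j\psi(\zeta)|\le M_0(2M_0jh/r_0)^j\qquad\text{if } jh\le r_0/(2M_0).$$

Newton's interpolation formula reads

$$\psi(\Phi_F^k\zeta)=\sum_{j=0}^k\binom kj\mathcal D^j\psi(\zeta).$$

Take $\tau\le r_0/(12M_0)$. Since $\binom kj\le(3k/j)^j$, the $j$-th term is at most $M_02^{-j}$ whenever $kh\le\tau$. Truncation at $j=\nu$ therefore gives a polynomial in $k$ with error at most $M_02^{-\nu}$ on the whole window. This polynomial is determined by the first $\nu+1$ points of the orbit. If the window contains fewer points, we use all of them and the formula is exact.

To obtain accuracy $ch\delta$, take $\nu=O(\log(N/\delta))$. Errors in the sampled values are amplified by at most $(\nu+1)(2N)^\nu$. It thus suffices to run the contraction defining $(u_F,q_F)$ for $O(\log^2(N/\delta))$ iterations at each sampled point. The polynomial costs $O(\log^3(N/\delta))$ operations.

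**Step 3: simulation.** Given $v$ and a small $\delta>0$, we approximate the orbit piece by piece.

At the current point choose a relevant face with $\operatorname{res}_F\le\delta$, by computing all residuals within $\delta/2$ and taking the smallest. Construct the polynomial of Step 2. Substituting its components in $|u_F-\Pi_U(w_F)|_\infty$ approximates $\operatorname{res}_F$ along the mode within $\delta$. Follow the mode until this approximation first exceeds $5\delta$ or the window ends. Then restart from the value of the polynomial. Each piece has at least one step.

Since $\Pi_U$ is piecewise affine, the stopping index is determined by the signs of $O(1)$ polynomials of degree at most $\nu$. We find these signs through successive differences, as in Lemma 2.2(i). There are $O(\nu)$ levels with $O(\nu)$ binary searches each, and an evaluation costs $O(\nu)$. One piece therefore costs $O(\nu^3\log N)=O(\log^4(N/\delta))$ operations.

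It remains to bound the number of pieces. Before each stopping index we have $\operatorname{res}_F\le6\delta$. By (14), the concatenated orbits of the modes satisfy the exact recursion up to $Ch\delta$ per step, restarts included. Within a window they thus differ by at most $C\tau\delta$ from the exact orbit having the same value at the start of that window.

Choose $\tau$ so small that such a difference changes each residual by at most $\delta$. For a piece with face $F$ that ends by the stopping test, this exact orbit has $\operatorname{res}_F\le2\delta$ at the beginning and $\operatorname{res}_F>3\delta$ at the end. It therefore leaves the set $\{\operatorname{res}_F\le2\delta\}$ during the piece. By Lemma 2.1, with $h$ and $\delta$ as parameters, there are $O(1)$ such pieces.

Consequently, $O(\log^4(N/\delta))$ operations give the orbit from $(p,v)$, its controls and $G(v)$ within $C\delta$, as a piecewise polynomial with $O(1)$ pieces.

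**Step 4: solving $G(v)=0$.** Increase $\bar N$ and shrink the neighborhood of $\bar p$ so that $v=\bar q(0)$ satisfies $|v-v^*|\le\varrho_0$.

Suppose that $|v-v^*|\le\varrho\le\varrho_0$. Take a $\varrho/(4C_3^2)$-net of the ball of radius $\varrho$ around $v$, consisting of $O(1)$ points. Evaluate $G$ at these points within $\varrho/(8C_3)$. By (15), the point $v'$ with the smallest computed norm satisfies $|G(v')|\le\varrho/(2C_3)$, and hence $|v'-v^*|\le\varrho/2$.

After $O(1+\log(1/\varepsilon))$ repetitions we have $|v-v^*|\le c\varepsilon$. A last simulation with $\delta=c\varepsilon$ gives the required approximation. Theorem 1.2 is proved. ∎

## 6 Two examples

The following bounds hold even if the algorithm is designed for one value of $N$ and only has to return the MPC feedback value $u_0^*(p)$.

**Theorem 6.1.** *(i) There is a problem (5) with $n=m=T=1$, satisfying (6) with $\alpha=1$, for which exact computation of $u_0^*(p)$ requires at least $\log_2N$ comparisons in the worst case.*

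*(ii) There is a problem (5) with $n=2$, $m=1$ and fixed matrices, satisfying (6) with $\alpha=1/2$, such that for $h=1$ and $T=N$ the function $u_0^*$ has at least $2^{N-1}$ distinct affine pieces. Its exact computation requires at least $N-1$ comparisons in the worst case.*

*Proof.* Let $p$ vary on a line. An algorithm making at most $t$ binary comparisons has at most $2^t$ computation paths, and each path returns a rational function of $p$. On an interval where $u_0^*$ is affine, some path is used by infinitely many $p$, so its rational function is that affine function. Thus $2^t$ is at least the number of distinct slopes of $u_0^*$ on the line.

(i) Take $A=-1$, $B=R=P=1$, $Q=S=0$ and $U=[-1,1]$. Put $a=1-h$ and $\xi=x_N$. System (4) gives

$$u_i=-\Pi_U(a^{N-1-i}\xi),\qquad a^Np=\xi+h\sum_{k=0}^{N-1}a^k\,\Pi_U(a^k\xi).$$

On $0\le\xi\le a^{1-N}$, the parameter $p$ is an increasing piecewise affine function of $\xi$ with $N$ distinct slopes, and $u_0=-a^{N-1}\xi$. Hence $u_0^*$ has $N$ distinct slopes.

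(ii) Take $U=[0,1]$, $P=0$, the state $(\xi,\eta)$, and

$$\xi_{i+1}=\frac{2\xi_i-4u_i+\eta_i}{16},\qquad\eta_{i+1}=\frac{\eta_i}{32},\qquad\varphi=\tfrac12(u-\xi)^2+\tfrac12\xi^2 .$$

Let $\eta_0=1$. Write $\xi_i=32^{-i}X_i$ and $u_i=32^{-i}V_i$, and write the first component of $q_i$ as $32^{-i-1}Z_i$. As long as $u_i<1$, system (4) reduces to

$$X_{i+1}=4X_i-8V_i+2,\qquad Z_{i-1}=\frac{Z_i}{256}+2X_i-V_i,\qquad V_i=\max\Big\{0,\ X_i+\frac{Z_i}{128}\Big\},$$

with $Z_{N-1}=0$.

Prescribe any pattern $(\theta_0,\dots,\theta_{N-1})\in\{0,1\}^N$. Starting from $X_N=0$, solve backward by setting

$$X_i=\frac{X_{i+1}-2}4\quad\text{if }\theta_i=0,\qquad X_i=\frac{2-X_{i+1}}4-\frac{Z_i}{64}\quad\text{if }\theta_i=1.$$

By induction, $|X_i|\le1$ and $|Z_i|\le4$. The number $X_i+Z_i/128$ is at most $-7/32$ when $\theta_i=0$, and lies in $[7/32,25/32]$ when $\theta_i=1$. So (4) holds, with $u_i=0$ exactly when $\theta_i=0$. The inequalities are strict, so each pattern is optimal on an open interval of values of $\xi_0$.

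For a fixed pattern, let $c_i$ be the second derivative of the cost-to-go with respect to $\xi_i$. Then $c_N=0$ and, with $\beta_i=c_{i+1}/64$,

$$c_i=2+\beta_i\quad\text{if }\theta_i=0,\qquad c_i=1+\frac{\beta_i}{1+4\beta_i}\quad\text{if }\theta_i=1.$$

These two maps are injective on $[0,\infty)$ and have disjoint ranges. Hence $c_1$ determines $\theta_1,\dots,\theta_{N-1}$. When $\theta_0=1$, the slope of $u_0^*$ with respect to $\xi_0$ is $(1+2\beta_0)/(1+4\beta_0)$, which determines $c_1$. There are therefore $2^{N-1}$ distinct slopes. ∎

Part (i) shows that the order in Theorem 1.1 is optimal. Part (ii) shows that its constant cannot be independent of $T$.
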